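# Long-Tailed Latent Subgroup Shifts: Sharp Limits With and Without Concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

Alabdulmohsin et al. identify the optimal target predictor under a shift in finitely many latent subgroups, using a proxy and a concept observed in the source. We determine how far this extends to a long tail of subgroups. Suppose that subgroup $u$ has prevalence of order $u^{-s}$, and that both the features and the proxy separate it from the span of the other subgroups by a constant margin. Without a concept, identification is guaranteed if and only if $s>2$, and an error $\delta$ in the observed laws then causes a worst-case error of order $\delta^{1-2/s}$. For $s\le2$ we construct two models with identical observed laws and opposite Bayes classifiers. A concept that separates the subgroups' label probabilities by a constant restores identification for every $s>1$, with exact order $\delta^{(1-1/s)^2}$. We extend these results to decaying margins and separations, and obtain minimax rates up to logarithms.

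## 1 Introduction

A predictor trained at one hospital may fail at another because the two serve different mixtures of unrecorded patient subgroups $U$. Alabdulmohsin et al. [1] call this *latent subgroup shift*. They recover the target predictor $q(Y\mid X)$ from unlabeled target features $X$ and two extra source variables: a proxy $W$ for $U$, and a concept $C$ that mediates between $X$ and $Y$.

Their theorems assume finitely many subgroups and give no error bounds. Real subpopulations often have long-tailed frequencies [2, 3]. One might hope to ignore the rare subgroups, since their total mass is small. However, the weights that isolate the common subgroups also amplify the rare ones. We show that this amplification can destroy identification, even when every individual subgroup is easy to isolate. We also measure how much of the damage a concept repairs.

**Contributions.** Theorem 1 gives the exact tail condition for identification without a concept, and the exact stability exponent. Theorem 2 gives the exponent with a concept, which is exact whenever the features or the proxy have constant margins. Theorem 3 converts both into sampling rates, addressing the question of estimation guarantees raised in [1]. All lower bounds come from one construction.

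**Notation.** For a signed measure, $\|\nu\|=\sup_{|\varphi|\le1}|\int\varphi\,d\nu|$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on the class parameters $s,a,b,d,K$ introduced below. Primes mark the objects of a second model.

## 2 Related Work

**Adaptation under latent shift.** Tsai et al. [4] allow general $U$, but observe the proxy in the target and assume that bridge functions exist. Prashant et al. [5] drop the concept for finite $U$ under a weak-overlap condition. Other extensions use several source domains [6, 7]. We keep the observation scheme of [1]. We know of no earlier tail threshold or sharp rate for it.

**Proxies and eigendecompositions.** Our positive results build on the bridge functions of proximal inference [8, 9] and on the distinct-eigenvalue argument of Hu and Schennach [10] and Kuroki and Pearl [11]. The qualitative part of Theorem 2 is a version of that argument; the exponent is the new part. Functions that isolate one latent state, as in A3 below, are used for finite $U$ by Guo et al. [12]. Polynomial stability bounds for finite-rank decompositions appear in [13].

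**Rates.** The use of a modulus of continuity and of minimum-distance estimation follows Donoho and Liu [14]. Our separation condition resembles the eigenvalue spacing condition of Hall and Horowitz [15].

## 3 Setup and Preliminaries

Let $U$ range over $\{1,2,\dots\}$ or a finite initial segment, with probabilities $p_u$ in the source and $q_u$ in the target. Let $Y\in[-1,1]$. Fix $s>1$, $a,b,d\ge0$ and $K\ge1$.

**A1 (proxy and shift).** *$W$ is independent of $(X,C,Y)$ given $U$, and all laws conditional on $U$ agree across domains. We observe the source law $P$ of $(X,C,Y,W)$ and the target law $Q_X$ of $X$.*

**A2 (tail).** *$0<p_u\le Ku^{-s}$ and $q_u\le Kp_u$.*

**A3 (margins).** *There are functions with $\|f_u\|_\infty\le Ku^a$ and $\|g_u\|_\infty\le Ku^b$ such that*
$$\mathbb E[f_u(X)\mid U=v]=\mathbb E[g_u(W)\mid U=v]=\mathbf 1\{u=v\}.$$

By the Hahn–Banach theorem, A3 says that $p(x\mid u)$ is at $L^1$ distance at least $u^{-a}/K$ from the span of the other feature densities, and likewise for $W$. It quantifies the rank conditions of [1].

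These assumptions say nothing about $C$, which may be absent. The next one makes it informative. Fix a probability measure $\mu$ on the concept space and write $\lambda_u(c)=\mathbb E[Y\mid C=c,U=u]\in[-1,1]$.

**A4 (concept).** *$Y$ is independent of $X$ given $(C,U)$. There are functions with $\|\tilde f_u\|_\infty\le Ku^a$ such that, for all bounded $\psi$,*
$$\mathbb E[\tilde f_u(X,C)\psi(C)\mid U=v]=\mathbf 1\{u=v\}\int\psi\,d\mu .$$
*Moreover, $\|\lambda_u-\lambda_v\|_{L^1(\mu)}\ge u^{-d}/K$ for all $v\ne u$.*

When $\mu$ is a point mass at $c$, this quantifies two conditions of [1]: the laws $p(x\mid c,u)$ are linearly independent, and the label probabilities are distinct. A general $\mu$ lets different concept values separate different pairs, so $d=0$ is possible even with binary labels.

Define the worst-case error
$$\omega(\delta)=\sup\big\{\|Q_{XY}-Q'_{XY}\|:\ \|P-P'\|+\|Q_X-Q'_X\|\le\delta\big\}$$
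over pairs of models satisfying A1–A3. Define $\omega_C$ in the same way using A1–A4. The quantity $\|Q_{XY}-Q'_{XY}\|$ is within $\delta$ of the predictor error $\mathbb E_Q\|q(\cdot\mid X)-q'(\cdot\mid X)\|$. The predictor is identified throughout a class exactly when its modulus vanishes at $0$.

Our upper bounds hold for all observation spaces, all $\mu$ and all $K$. Our lower bounds take $X,C,W\in[0,1]$, $Y=\pm1$, uniform $\mu$, and $K$ larger than a constant $K_0(s,a,b,d)$.

## 4 Identification Under Long-Tailed Shift

Put
$$\alpha=\frac{a+1}{s+a},\qquad \beta=\frac{b+1}{s+b},$$
$$\gamma=1-\alpha-\beta,\qquad \gamma_C=\left(\frac1{(1-\alpha)(1-\beta)}+\frac d{s-1}\right)^{-1},\qquad\gamma_*=\max\{\gamma,\gamma_C\}.$$

### 4.1 A Comparison Formula

Consider two models with the same observed laws, and a bounded function $\varphi(X,Y)$. Set
$$r_u=q_u/p_u,\qquad h'_v=\mathbb E'[\varphi\mid U=v],\qquad T_{uv}=\mathbb E_P[g_u(W)f'_v(X)].$$
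The identities in Appendix A.1 give
$$\mathbb E_Q\varphi=\sum_u\sum_v r_uT_{uv}h'_v,\qquad \mathbb E_{Q'}\varphi=\sum_v\sum_u r_uT_{uv}h'_v.\tag{1}$$
Identification therefore depends on whether the two sums can be interchanged.

### 4.2 Without a Concept

**Theorem 1.** *Under A1–A3, the target predictor is identified throughout the class if and only if $\gamma>0$, that is,*
$$(s-1)^2>(a+1)(b+1).$$

1. *If $\gamma>0$, then $\omega(\delta)\asymp\delta^\gamma$ as $\delta\to0$.*
2. *If $\gamma\le0$, there are $c_0>0$ and two models with identical observed laws such that, for every $x$,*
$$q(Y=1\mid x)\ge\tfrac12+c_0,\qquad q'(Y=1\mid x)\le\tfrac12-c_0.$$

The models in part 2 are otherwise benign. They share their source prevalences and label probabilities, and $Y$ is independent of $X$ given $U$. All feature densities, proxy densities and ratios $q_u/p_u$ lie in $[\frac12,\frac32]$.

**Proof sketch.** Truncating both sums in (1) gives the upper bound. For the lower bound, we move target mass between two blocks of subgroups with opposite labels. We hide the change in $Q_X$ by altering the features of a rarer block. This disturbs the source law, which we repair by altering the proxy laws of neighboring blocks. The repair is passed along a chain of increasingly rare blocks. When $\gamma\le0$, every repair is bounded and the errors cancel exactly. When $\gamma>0$, the chain must stop, and its last term determines the exponent.

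### 4.3 With a Concept

**Theorem 2.** *Under A1–A4, the target predictor is identified for all parameter values, and $\omega_C(\delta)\gtrsim\delta^{\gamma_*}$ as $\delta\to0$. If $a=0$ or $b=0$, then*
$$\omega_C(\delta)\asymp\delta^{\gamma_*}.$$

For $d=0$, the concept thus replaces the exponent $1-\alpha-\beta$ by $(1-\alpha)(1-\beta)$.

**Proof sketch.** The bottleneck forces $T_{uv}$ to be small unless $\lambda_u$ is close to $\lambda'_v$. This matches the common subgroups of the two models and permits a sharper truncation. For the lower bound, we separate the label probabilities along the chain using an error-correcting code. The code is aligned with directions that $X$ and $W$ barely detect, so the repairs remain almost invisible.

Full proofs are in the Appendix.

## 5 Role of the Concept

**When is it needed?** For finitely many subgroups the sums in (1) commute, so identification needs no concept. This is the usual bridge argument, with weight $\sum_ur_ug_u(W)$. Theorem 1 shows exactly where that conclusion ends.

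**When does it improve stability?** Take $a=b=0$. Then $\gamma=1-2/s$ and $\gamma_C=(s-1)^2/(s^2+d(s-1))$.

| Tail exponent $s$ | No concept | Concept with $d=0$ |
|---|---|---|
| $3/2$ | not identified | $\delta^{1/9}$ |
| $2$ | not identified | $\delta^{1/4}$ |
| $3$ | $\delta^{1/3}$ | $\delta^{4/9}$ |

For $s>2$, the concept improves the exponent if and only if $d<s/((s-1)(s-2))$.

**Does this matter for finite models?** Yes. For $\delta>0$, our lower bounds are attained by finite models (Appendix A.5). When $\gamma\le0$, finite models with distinct label probabilities can have arbitrarily close observed laws and opposite Bayes classifiers. The guarantees of [1] therefore cannot be made uniform in the number of subgroups from margins and mere distinctness alone.

## 6 Estimation

Estimation requires a restriction on the functions involved.

**A5 (dictionaries).** *There are known sequences of functions of $x$ and of $w$, bounded by one. The functions $f_u$ and $g_u$ are combinations of the first $Ku$ terms of the respective sequence, with absolute coefficient sums at most $Ku^a$ and $Ku^b$.*

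*When A4 is imposed, the same holds for $\tilde f_u$ and $\lambda_u$, with known sequences of functions of $(x,c)$ and of $c$, and with sums at most $Ku^a$ and $K$. In addition, for each $v\neq u$, one of the first $Ku$ functions $\psi_j(c)$ satisfies $|\int\psi_j(\lambda_u-\lambda_v)\,d\mu|\ge u^{-d}/K$.*

Given $n$ independent samples from each domain, consider estimating $\mathbb E_Q\varphi(X,Y)$ for a given $|\varphi|\le1$, such as the target risk of a classifier. Let $\mathcal R_n$ be the minimax expected absolute error.

**Theorem 3.** *Under A1–A3 and A5, with $\gamma>0$,*
$$n^{-\gamma/2}\lesssim\mathcal R_n\lesssim(\log n/n)^{\gamma/2}.$$
*Under A1–A5, with $a=0$ or $b=0$,*
$$(n\log^2n)^{-\gamma_*/2}\lesssim\mathcal R_n\lesssim(\log n/n)^{\gamma_*/2}.$$
*The upper bounds hold for every $\varphi$ and all dictionaries. The lower bounds hold for $\varphi=y$ and suitable dictionaries, even when $Q_X$ is known. They therefore also apply to estimating $q(Y=1\mid X)$ in $L^1(Q_X)$.*

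## 7 Discussion

With constant margins, a proxy alone supports adaptation exactly when subgroup prevalences follow a power law steeper than $u^{-2}$. A concept removes this threshold, but even constant label separation leaves a polynomial loss of stability.

**Limitations and future work.** We have not determined the order of $\omega_C$ when both $a$ and $b$ are positive. Our lower bound for $\omega_C$ uses a continuous concept, and a fixed finite concept alphabet may allow a better exponent. Our examples are Markov to the graph of [1], but we do not impose faithfulness. Finally, we make no claim that the estimator in Theorem 3 can be computed efficiently.

## Appendix A: Proofs

Write $S=s-1$, so that $S=(1-\alpha)(s+a)=(1-\beta)(s+b)$.

### A.1 A comparison lemma

Take two models satisfying A1–A3 whose observed laws are within $\delta\le1$, and fix $|\varphi|\le1$. Define
$$T_{uv}=\mathbb E_P[g_uf'_v]=p_u\mathbb E[f'_v\mid u],\qquad T'_{uv}=\mathbb E_{P'}[g_uf'_v]=p'_v\mathbb E'[g_u\mid v].$$
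By A2 and A3,
$$|T_{uv}|\lesssim v^au^{-s},\qquad|T'_{uv}|\lesssim u^bv^{-s}.\tag{2}$$
Closeness of the observed laws gives
$$\begin{aligned}
|(\mathbb E_P-\mathbb E_{P'})g_u|+|(\mathbb E_P-\mathbb E_{P'})[g_u\varphi]|&\lesssim\delta u^b,\\
|(\mathbb E_P-\mathbb E_{P'})f'_v|+|(\mathbb E_Q-\mathbb E_{Q'})f'_v|&\lesssim\delta v^a,\\
|T_{uv}-T'_{uv}|&\lesssim\delta u^bv^a.
\end{aligned}\tag{3}$$

**Lemma 1.** *For $N,L\ge1$, $R\subseteq\{u\le N\}$ and $R'\subseteq\{v\le L\}$,*
$$|\mathbb E_Q\varphi-\mathbb E_{Q'}\varphi|\lesssim p(R^c)+p'(R'^c)+\delta N^{b+1}L^{a+1}+\sum_{u\in R,\,v\notin R'}|T'_{uv}|+\sum_{u\notin R,\,v\in R'}|T_{uv}|.$$

*Proof.* A1 and A3 give
$$r_u\mathbb E_P[g_u\varphi]=q_u\mathbb E[\varphi\mid u],\qquad \mathbb E_{P'}[g_u\varphi]=\sum_vT'_{uv}h'_v,$$
$$\mathbb E_{Q'}f'_v=q'_v,\qquad \mathbb E_Qf'_v=\sum_ur_uT_{uv}.$$
With (3) and A2, these yield
$$\mathbb E_Q\varphi=\sum_{u\in R}\sum_vr_uT'_{uv}h'_v+O\big(p(R^c)+\delta N^{b+1}\big),$$
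$$\mathbb E_{Q'}\varphi=\sum_{v\in R'}\sum_ur_uT_{uv}h'_v+O\big(p'(R'^c)+\delta L^{a+1}\big).$$
Subtract, and apply the last line of (3) on $R\times R'$. ∎

### A.2 Upper bound in Theorem 1

Take $N=\delta^{-1/(s+b)}$, $L=\delta^{-1/(s+a)}$, $R=\{u\le N\}$ and $R'=\{v\le L\}$. By (2), the bound in Lemma 1 is at most a constant times
$$\delta N^{b+1}L^{a+1}+N^{b+1}L^{-S}+L^{a+1}N^{-S}=3\delta^\gamma.$$
Taking the supremum over $\varphi$ gives $\omega(\delta)\lesssim\delta^\gamma$. If $\gamma>0$, letting $\delta\to0$ gives $\omega(0)=0$. ∎

### A.3 Identification and upper bound in Theorem 2

For $|\psi|\le1$, consider
$$\Phi=g_u(W)\,\tilde f'_v(X,C)\,\psi(C)\,(Y-\lambda_u(C)).\tag{4}$$
Under $P$, the factor $g_u$ selects subgroup $u$, where $\mathbb E[Y\mid X,C,U=u]=\lambda_u(C)$. Hence $\mathbb E_P\Phi=0$. Under $P'$, the factor $\tilde f'_v$ selects subgroup $v$, so
$$\mathbb E_{P'}\Phi=T'_{uv}\int\psi(\lambda'_v-\lambda_u)\,d\mu.$$
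Writing $|\cdot|_*$ for the $L^1(\mu)$ norm, we obtain
$$|T'_{uv}|\,|\lambda_u-\lambda'_v|_*\lesssim\delta u^bv^a.\tag{5}$$

**Identification.** If $\delta=0$, then $T=T'$, and $T_{uv}\ne0$ forces $\lambda_u=\lambda'_v$ in $L^1(\mu)$. Each row therefore has at most one nonzero entry. Its sum is $\mathbb E_{P'}g_u=p_u$. So the double series in (1) converges absolutely, and $Q_{XY}=Q'_{XY}$.

**Far pairs.** For $\delta>0$, define $N\geq1$ and $\delta_1\le 1$ by
$$\delta_1=\delta N^d=N^{-(s+a)(s+b)/S}.$$
Then $N^{-S}=\delta^{\gamma_C}$. Also $\delta N^{a+b+2}\le N^{-S}$, because $(s+a)(s+b)/S\ge S+a+b+2$.

Call $(u,v)$ *close* if $|\lambda_u-\lambda'_v|_*<N^{-d}/(2K)$, and *far* otherwise. For far pairs, (5) and (3) give $|T'_{uv}|+|T_{uv}|\lesssim\delta_1u^bv^a$. Use this for $v\le\delta_1^{-1/(s+a)}$, and use (2) for larger $v$:
$$\sum_{u\le N}\ \sum_{v\text{ far from }u}|T'_{uv}|\lesssim N^{b+1}\delta_1^{1-\alpha}=N^{-S}.\tag{6}$$
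Splitting at $u=\delta_1^{-1/(s+b)}$ similarly gives
$$\sum_{v\le N}\ \sum_{u\text{ far from }v}|T_{uv}|\lesssim N^{a+1}\delta_1^{1-\beta}=N^{-S}.\tag{7}$$

**Close pairs.** If $u\le N$ is close to $v$, then no other subgroup of the first model is close to $v$, by A4 and the triangle inequality. The same holds with the models exchanged. Let
$$R=\{u\le N:\ u\text{ is close to some }v\le N\},$$
and define $R'$ symmetrically. Each member of $R$ has a single close partner, which lies in $R'$, and conversely. Thus all pairs in the last two sums of Lemma 1 are far, and those sums are $O(N^{-S})$ by (6) and (7).

**Unmatched mass.** Suppose $b=0$. By (3), $p_u=\sum_vT'_{uv}+O(\delta)$. Sum this over the $u\le N$ outside $R$. Far pairs contribute $O(N^{-S})$ by (6). Every close pair has $v>N$, and each such $v$ occurs at most once. By (2), close pairs contribute $O(\sum_{v>N}v^{-s})=O(N^{-S})$. Adding the mass of $u>N$ gives $p(R^c)\lesssim N^{-S}$. Exchanging the models gives $p'(R'^c)\lesssim N^{-S}$.

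If instead $a=0$, argue in the same way from $p'_v=\sum_uT_{uv}+O(\delta)$, using (7) and $|T_{uv}|\lesssim u^{-s}$.

Lemma 1 now gives $\omega_C(\delta)\lesssim N^{-S}=\delta^{\gamma_C}$. Since also $\omega_C\le\omega\lesssim\delta^\gamma$, the upper bound follows. ∎

### A.4 The construction

In this subsection, constants do not depend on $K$.

**Lemma 2.** *Let $m\ge4$ be a power of two and $\theta\in\{0,1\}$. There are $t_0\asymp m^{-S}$ and models $M_t$, for $|t|\le t_0$, with the following properties.*

1. *They satisfy A1–A3, and A4 if $\theta=1$, with $K$ independent of $m$ and $t$. They satisfy the corresponding parts of A5 for fixed dictionaries.*
2. *$Q_X$ does not depend on $t$, while $\mathbb E_QY=t/2$.*
3. *The source densities are at least $1/32$. Those of $M_t$ and $M_0$ differ by $\Delta_1+\theta\Delta_2$, where*
   - *$\Delta_1=0$ if $\gamma\le0$;*
   - *$\|\Delta_1\|_\infty\lesssim t_0^{1/\gamma}$ if $\gamma>0$ and $m$ is large;*
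   - *$\|\Delta_2\|_1\lesssim t_0^{1/\gamma_C}$ and $\|\Delta_2\|_\infty\lesssim t_0^{1/\gamma_C}\log m$.*

*Proof.*

**Step 1: blocks.** For each sign $\kappa=\pm1$ and each size in $\{4,8,16,\dots\}$, create two blocks of subgroups, one of type $I$ and one of type $J$. Give each member of a block $B$ the prevalence $p_u=|B|^{-s}/Z$, where $Z$ normalizes the total. Number the subgroups by increasing block size. Then $|B|/4\le u\le8|B|$ for $u\in B$, and $p(B)\asymp|B|^{-S}$. Each sign has mass $1/2$. Write $\kappa_u$ for the sign of $u$.

Identify $B$ with a binary cube. Its *characters* are the $|B|$ parity functions $B\to\{\pm1\}$. Let $z$ be the constant character on a block of type $J$, and a fixed nonconstant character on a block of type $I$. Write $z_u$ for its value at $u$.

Choose a list $\mathcal L_B$ of $O(\log|B|)$ characters, all different from $z$, such that any two members of $B$ are separated by at least a quarter of the list. Such a list exists by the usual random-code argument. A random character other than $z$ separates a given pair with probability at least $(|B|/2-1)/(|B|-1)\ge1/3$, and Hoeffding's inequality and a union bound apply.

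**Step 2: functions.** View $[0,1]$ as a probability space carrying the following mutually independent variables for every block $B$:

- two uniform signs $\xi_B,\sigma_B$;
- a character $\chi'_B$ drawn uniformly from $\mathcal L_B$;
- a character $\chi_B$ with law $\pi_B$, the equal mixture of the point mass at $z$, the uniform law on all characters, and the uniform law on the list $z\mathcal L_B$.

For $u\in B$, define functions on $[0,1]$ by
$$e_u=\sigma_B\chi_B(u),\qquad \zeta_u=\frac{e_u}{|B|\,\pi_B(\chi_B)},\qquad\eta_u=\sigma_B\chi'_B(u).$$
All have mean zero, and $|\zeta_u|\le3$. Orthogonality of characters and independence of the signs give $\langle e_u,\zeta_v\rangle=\mathbf 1\{u=v\}$. The $\xi_B$ are orthonormal and orthogonal to every $e_u$ and $\zeta_u$.

For any character $\chi$ of $B$,
$$\frac1{|B|}\sum_{u\in B}\chi(u)\zeta_u=\frac{\sigma_B\mathbf 1\{\chi_B=\chi\}}{|B|\,\pi_B(\chi)}.\tag{8}$$
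This function has $L^1$ norm $1/|B|$. Its supremum norm is at most $3/|B|$ if $\chi=z$, and is $O(\log|B|/|B|)$ if $\chi\in z\mathcal L_B$.

For $v$ in a block $J$ and $u$ in a block $I$ of the corresponding types, set
$$F_v=|J|^{-a}\zeta_v,\qquad G_v=\zeta_v+\xi_J,\qquad F_u=\zeta_u+z_u\xi_I,\qquad G_u=|I|^{-b}\zeta_u.$$
All of these are bounded by $4$.

**Step 3: the chain.** Put
$$\tau_j=m^{-(s+a)(s+b)/S}\,2^{-j(s+a+b)},$$
and keep the indices $j\ge0$ with $\tau_j^\gamma\ge m^{-S}$. If $\gamma\le0$, all indices are kept. If $\gamma>0$, there is a last index $k$, and $\tau_k^\gamma\asymp m^{-S}$. Since $\tau_0^{(1-\alpha)(1-\beta)}=m^{-S}$ and $\gamma<(1-\alpha)(1-\beta)$, index $0$ is always kept, and $k\ge1$ for large $m$.

Let $l_j$ be $\tau_j^{-1/(s+b)}$ rounded up to a power of two. Let $m_0=m$, and for $j\ge1$ let $m_j$ be $\tau_j^{-1/(s+a)}$ rounded up in the same way. Both sequences strictly increase, and $l_0\ge m$. Set $t_0=m^{-S}/Z$. Along the chain,
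$$t_0\,l_j^S\lesssim m_j^{a+1},\qquad t_0\,m_{j+1}^S\lesssim l_j^{b+1}.\tag{9}$$
The first inequality at $j=0$ follows from $l_0^S\asymp m^{s+a}$. In every other case, the ratio of the left side to the right side is of order $t_0\tau_j^{-\gamma}\lesssim1$.

For each sign $\kappa$, let $J_j$ and $I_j$ be the blocks of that sign and of the corresponding types, with sizes $m_j$ and $l_j$. We suppress $\kappa$ in this notation. Put
$$\bar F_j=\frac1{m_j}\sum_{v\in J_j}F_v,\qquad\bar G_j=\frac1{l_j}\sum_{u\in I_j}z_uG_u.$$
By (8), $\|\bar F_j\|_\infty\le3m_j^{-a-1}$ and $\|\bar G_j\|_\infty\le3l_j^{-b-1}$. All series below therefore converge absolutely and uniformly.

Let $\Gamma_{-1}=0$ and $\Gamma_j=\bar G_j$, with one exception: if the chain ends at $k$, set $\Gamma_k=0$. In that case also set $\bar F_{k+1}=0$.

**Step 4: the models.** Let $F^t=F$ and $G^t=G$, except for
$$F^t_u=F_u-\kappa t\,z_u\frac{\bar F_j-\bar F_{j+1}}{p(I_j)}\quad(u\in I_j),\qquad G^t_v=G_v+\kappa t\,\frac{\Gamma_j-\Gamma_{j-1}}{p(J_j)}\quad(v\in J_j).$$
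By (9) and monotonicity of the sizes, these perturbations are bounded by a constant. Fix a constant $0<\varepsilon\le4^{-S}/(8Z)$ such that $\varepsilon|F^t_u|$ and $\varepsilon|G^t_u|$ never exceed $1/2$.

Given $U=u$, let $X,W,C$ be independent with densities $1+\varepsilon F^t_u$, $1+\varepsilon G^t_u$ and $1$. Given these variables, let $Y=\pm1$ have mean
$$\lambda_u(C)=\kappa_u/2+\theta H_u(C),\qquad H_u=\tfrac14|B|^{-d}\eta_u\quad(u\in B).$$
The source density is at least $\frac12\cdot\frac12\cdot\frac18=\frac1{32}$.

In the target, set $q^t_u=p_u(1+z_u/2)$ on blocks of type $I$. On blocks of type $J$ set $q^t_v=p_v$, except that $q^t_v=p_v+\kappa t/(2m)$ on $J_0$. These numbers sum to one. Since $t_0=p(J_0)$, all ratios $q^t_u/p_u$ lie in $[\frac12,\frac32]$. Thus A1 and A2 hold.

**Step 5: margins and separation.** For $u$ of type $I$, take $f_u=e_u/\varepsilon$.

For $v$ in a block $J$, start from $|J|^ae_v$. Its inner product with $F^t_{v'}$ is $\mathbf 1\{v=v'\}$ for all $v'$ of type $J$. For $u\in I_j$, its inner product with $F^t_u$ has the form $z_uc_j$, where $|c_j|\lesssim|J|^a$ and $c_j=0$ unless $J\in\{J_j,J_{j+1}\}$. All other inner products vanish. Since $\langle\xi_{I_j},F^t_u\rangle=z_u\mathbf 1\{u\in I_j\}$, we can take
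$$f_v=\varepsilon^{-1}\Big(|J|^ae_v-\sum_jc_j\xi_{I_j}\Big),$$
where the sum has at most two nonzero terms.

Similarly, take $g_v=e_v/\varepsilon$ for $v$ of type $J$. For $u$ in a block $I$, start from $|I|^be_u$. Its inner product with $G^t_v$ is constant over each $J_j$, is $O(|I|^b)$, and is nonzero for at most two such blocks. Subtract the corresponding multiples of $\xi_{J_j}$ and divide by $\varepsilon$ to obtain $g_u$. This proves A3.

If $\theta=1$, take $\tilde f_u=f_u$. For $u\in B$ and $v\ne u$, we have $\langle\eta_u,\eta_v\rangle\le1/2$ if $v\in B$, by the choice of $\mathcal L_B$. The inner product is zero if $v\notin B$. Hence $\langle\eta_u,\lambda_u-\lambda_v\rangle\ge|B|^{-d}/8$, which proves A4.

For each dictionary, list the constant $1$ and then interleave the sequences $(e_u)$, $(\eta_u)$ and $(\xi_B)$, with blocks in order of size. Then $e_u$ and $\eta_u$ have index $O(u)$, and $\xi_B$ has index $O(\log|B|)$. Neighboring blocks of the chain have polynomially related sizes, so A5 holds. This proves part 1.

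**Step 6: the target law.** For a fixed sign $\kappa$,
$$\sum_{u:\kappa_u=\kappa}\big[q^t_u(1+\varepsilon F^t_u)-q^0_u(1+\varepsilon F_u)\big]=\frac{\kappa t}2(1+\varepsilon\bar F_0)-\frac{\varepsilon\kappa t}2\sum_j(\bar F_j-\bar F_{j+1})=\frac{\kappa t}2.\tag{10}$$
Summing over $\kappa$ shows that $Q_X$ is unchanged. Sign $\kappa$ has target mass $(1+\kappa t)/2$, and each $H_u$ has mean zero. Hence $\mathbb E_QY=t/2$, which proves part 2.

**Step 7: the source law.** Let $D_u(x,w)$ be the change in $p_u\,p(x,w\mid u)$ from $M_0$ to $M_t$. It vanishes off the chain. On the chain,
$$D_u=-\frac{\varepsilon\kappa t}{l_j}z_u(\bar F_j-\bar F_{j+1})\otimes(1+\varepsilon G_u)\quad(u\in I_j),$$
$$D_v=\frac{\varepsilon\kappa t}{m_j}(1+\varepsilon F_v)\otimes(\Gamma_j-\Gamma_{j-1})\quad(v\in J_j).$$
The source density changes by $\Delta_1+\theta\Delta_2$, where
$$\Delta_1=\tfrac12\sum_u(1+y\kappa_u/2)D_u,\qquad\Delta_2=\tfrac y2\sum_uH_u(c)D_u.$$

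Fix a sign. Using $\sum_{u\in I_j}z_u=0$, $\sum_j(\Gamma_j-\Gamma_{j-1})=0$ and summation by parts,
$$\sum_{u:\kappa_u=\kappa}D_u=\varepsilon^2\kappa t\sum_j(\bar F_j-\bar F_{j+1})\otimes(\Gamma_j-\bar G_j).\tag{11}$$
This vanishes for an infinite chain. For a finite chain it equals $-\varepsilon^2\kappa t\,\bar F_k\otimes\bar G_k$. If $\gamma>0$ and $k\ge1$, its supremum norm is
$$O(t_0m_k^{-a-1}l_k^{-b-1})=O(t_0\tau_k^{1-\gamma})=O(t_0^{1/\gamma}).$$

To bound $\Delta_2$, fix $c$. On a block $B$, the map $u\mapsto z_uH_u(c)$ is $\pm|B|^{-d}/4$ times a nonconstant character in $z\mathcal L_B$. The constant terms in $1+\varepsilon G_u$ and $1+\varepsilon F_v$ therefore cancel over the block, and (8) applies to the remaining terms.

In $L^1$, the block $I_j$ contributes $O(t_0m_j^{-a-1}l_j^{-b-1-d})$, and $J_j$ contributes $O(t_0m_j^{-a-1-d}l_0^{-b-1})$. Summing these geometric bounds and using $l_0\ge m$ gives
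$$\|\Delta_2\|_1\lesssim t_0m^{-a-1-d}l_0^{-b-1}\asymp m^{-d-(s+a)(s+b)/S}\asymp t_0^{1/\gamma_C}.$$
In supremum norm, the two contributions gain factors $\log l_j$ and $\log m_j$. Each sum is still of the order of its first term, and $\log l_0\lesssim\log m$. This proves part 3. ∎

### A.5 Lower bounds in Theorems 1 and 2

**Non-identification.** Let $\gamma\le0$, $m=4$ and $\theta=0$. By Lemma 2, $M_{t_0}$ and $M_{-t_0}$ have identical observed laws. By (10),
$$q(x)\,\mathbb E_Q[Y\mid x]=\frac t2+\frac\varepsilon2\sum_u\kappa_uq^0_uF_u(x).$$
The last term has magnitude at most $2\varepsilon\le t_0/4$, and $q(x)\le3/2$. Part 2 of Theorem 1 follows with $c_0=t_0/12$.

**The moduli.** Compare $M_{t_0}$ with $M_0$ for large $m$. Their target laws differ by at least $t_0/2$. Their observed laws differ by $O(t_0^{1/\gamma})$ when $\theta=0$ and $\gamma>0$, and by $O(t_0^{1/\gamma_*})$ when $\theta=1$. The available values of $t_0$ form a geometric sequence, and the moduli are nondecreasing. Hence $\omega(\delta)\gtrsim\delta^\gamma$ when $\gamma>0$, and $\omega_C(\delta)\gtrsim\delta^{\gamma_*}$, for all small $\delta$. ∎

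**Finite models.** Given a finite chain, delete all blocks larger than those it uses. This changes $Z$ by a bounded factor and leaves the proof intact. When $\gamma\le0$, we may stop the chain at any $k$, and (11) tends to zero as $k$ grows. For $\theta=0$, adding distinct, arbitrarily small constants to the finitely many $\lambda_u$ makes them distinct and changes every law by arbitrarily little. This proves the finite-model claims of Section 5.

### A.6 Proof of Theorem 3

**Upper bounds.** Consider the following moments.

- In the source, take all products of at most four dictionary functions of index at most $Kn$, multiplied by $1$, $y$ or $\varphi$.
- In the target, take the first $Kn$ dictionary functions of $x$.

There are polynomially many, and each is bounded by one. By Hoeffding's inequality, with probability at least $1-1/n$ all empirical means are within $\delta=C_1\sqrt{\log n/n}$ of their expectations, for a suitable constant $C_1$. We may assume that $n$ is large enough that $1/n\le\delta\le1$.

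Fix a countable family of models in the class whose moment vectors are dense among those of the class. Select its first member whose moments are within $2\delta$ of the empirical ones, and output that model's value $\mathbb E_{Q'}\varphi$. Output zero if there is none. On the event above, such a model exists, and its moments are within $3\delta$ of the true ones.

By A5, the inequalities (3) then hold for $u,v\le n$, in both orders of the two models. Under A4, take $N$ as in Appendix A.3 and replace the $L^1(\mu)$ norm by the seminorm
$$|\lambda|_*=\max_{j\le KN}\Big|\int\psi_j\lambda\,d\mu\Big|.$$
For $\psi=\psi_j$, the function (4) is a combination of the listed source functions with absolute coefficient sum $O(u^bv^a)$. Thus (5) holds for $u,v\le n$. A5 also gives the required separation in this seminorm for subgroups of index at most $N$, in both models.

Appendices A.1–A.3 use closeness only through (3) and (5), and only for $u,v\le1/\delta\le n$. They therefore bound the error by $O(\delta^\gamma)$ and $O(\delta^{\gamma_*})$ in the two cases. The exceptional event adds at most $2/n$ to the expected error.

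**Lower bounds.** Compare $M_{t_0}$ and $M_0$, which share $Q_X$. By Lemma 2, the $\chi^2$ divergence between their source laws is $O(t_0^{2/\gamma})$ for $\theta=0$ and $\gamma>0$. It is $O(t_0^{2/\gamma_*}\log^2m)$ for $\theta=1$.

Choose $m$ so that the divergence is at most $1/n$, with $t_0\asymp n^{-\gamma/2}$ in the first case and $t_0\asymp(n\log^2n)^{-\gamma_*/2}$ in the second. The laws of the full samples then have $\chi^2$ divergence at most $e-1$. Their probabilities of any event therefore differ by at most $\sqrt{e-1}/2<2/3$. The two values of $\mathbb E_QY$ differ by $t_0/2$, so Le Cam's two-point argument gives $\mathcal R_n\gtrsim t_0$. ∎
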